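\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Core}{\operatorname{Core}_2(C_{\textnormal{giant}})}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}

\title[Local switching fails on the $2$-core]{A short proof that local switching fails on the $2$-core of a sparse random graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{cospectral graph, switching method, $2$-core, random graph}
\subjclass[2020]{05C50, 05C80}

\begin{document}

\begin{abstract}
Van de Berg and Van Werde proved that, with high probability, no switching of fixed size $m$ turns the $2$-core of the giant component of $G(n,\lambda/n)$ into a non-isomorphic graph, provided that $\lambda>1$ is bounded away from one and $\lambda=o(n^{1/(2m+2)})$.
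We give a short and self-contained proof.
Their argument uses a classification of cospectral unions of paths and cycles. We use instead that a switching preserves the distances between the vertices that it fixes, and that these distances determine their positions on a cycle up to symmetry.
The proof bounds the failure probability by $(e^2\lambda)^{2m+2}/n$ for all $m\geq 1$ and $1\leq\lambda\leq n$.
One more union bound extends the conclusion, for fixed $m$, to all $1\leq \lambda\leq n/2$.
\end{abstract}

\maketitle

\section{Introduction}

Two graphs are \emph{cospectral} if their adjacency matrices have the same eigenvalues, and \emph{cospectral mates} if they are moreover non-isomorphic.
How common such mates are depends on the class of graphs.
Almost every tree has one, by a theorem of Schwenk \cite{Schwenk}, whereas Haemers' conjecture predicts that almost no graph does \cite{vDH}.
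Xiang \cite{Xiang} recently proved the variant of this conjecture in which the spectrum of the complement is also prescribed.

Van de Berg and Van Werde \cite{VV} studied the question for the Erd\H{o}s--R\'enyi graph $G(n,p)$ with $p=\lambda/n$.
For fixed $\lambda>1$, they showed that pendant trees typically provide the largest component $C_{\textnormal{giant}}$ with a cospectral mate.
These trees are absent from the \emph{$2$-core} $\Core$, the largest subgraph of $C_{\textnormal{giant}}$ with minimum degree at least two, and they conjectured that the $2$-core typically has no mate \cite[Conjecture 1.3]{VV}.
Their main theorem supports this conjecture by excluding the mates that arise from local switching.
The purpose of this paper is to give a simpler proof of that theorem.

\subsection{Local switching fails on the $2$-core}

All graphs are finite and simple, and $A_G$ denotes the adjacency matrix of $G$.
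The following notion comes from \cite[Definition 1.4]{VV} and builds on work of Abiad, Van de Berg, and Simoens \cite{AVS}.
Godsil--McKay switching \cite{GM} on a set of at most $m$ vertices is an example.

\begin{definition}\label{def:switching}
A graph $H$ arises from $G$ by a \emph{switching of size $\leq m$} if, for suitable orderings of the vertices,
\[
A_H=(Q\oplus I)^T A_G\,(Q\oplus I)
\]
with $Q$ a real orthogonal matrix of order at most $m$.
\end{definition}

Let $\mathcal{S}_m$ be the event that some switching of size $\leq m$ turns $\Core$ into a non-isomorphic graph.
Ties for the largest component may be broken arbitrarily.

\begin{theorem}\label{thm:main}
Consider $G(n,\lambda/n)$ with $1\leq\lambda\leq n$. Then, for every integer $m\geq 1$,
\begin{equation}\label{eq:main}
\mathbb{P}(\mathcal{S}_m)\leq \frac{(e^2\lambda)^{2m+2}}{n}.
\end{equation}
In particular, $\mathbb{P}(\mathcal{S}_m)\to0$ if $m$ is fixed and $\lambda=o(n^{1/(2m+2)})$.
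\end{theorem}

The last assertion contains the main theorem of Van de Berg and Van Werde \cite[Theorem 1.7]{VV}.
For fixed $\lambda\geq 1$, the bound \eqref{eq:main} also tends to zero when $m\leq c\ln(n)$ with a constant $c<1/(4+2\ln(\lambda))$.

The first step of the proof further allows us to cover all average degrees that appear in the conjecture.
The conjecture itself concerns switchings of arbitrary size and is not settled here.

\begin{proposition}\label{prop:all}
Fix $m\geq1$. Then $\mathbb{P}(\mathcal{S}_m)\to0$ for every sequence $\lambda=\lambda_n$ with $1\leq\lambda\leq n/2$.
\end{proposition}

\subsection{What makes the proof shorter?}

We keep the overall plan of \cite{VV}, which to our knowledge is the only earlier proof.
One may assume that no vertex outside the switched set $X$ has exactly one neighbor in $X$.
The edges that meet $X$ then form disjoint cycles, unless the graph has a small subgraph with more edges than vertices.
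A first moment calculation shows that such subgraphs are unlikely.

The main difficulty in \cite{VV} is to construct an isomorphism in the case of disjoint cycles.
This is done in \cite[Section 3.2]{VV} in three stages.
Cospectral graphs of maximum degree two are first described using the results of Cvetkovi\'c and Gutman \cite{CG} on spectral radius at most two.
An induction over the subsets of the neighborhood of $X$ then gives isomorphisms between subgraphs.
Finally, a case analysis matches the paths inside $X$ to obtain a global isomorphism.

We replace all three stages by Lemma~\ref{lem:cycles}.
The point is to leave the cycles intact and to compare walk counts between the fixed vertices.
These counts determine the distances between the fixed vertices and the lengths of the cycles through them, and the isomorphism is then a symmetry of a regular polygon on each cycle.
We also replace the construction of a small dense subgraph in \cite[Section 3.3]{VV} by an edge count.

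The individual facts behind this argument are classical.
Regularity can be read off from the spectrum, and disjoint unions of cycles are determined by their spectrum; see \cite{vDH}.
Isometries between subsets of a cycle extend to automorphisms; see Cameron \cite{Cameron} for the finite graphs with this property.
We prove these facts where they are needed, so the proof of Theorem~\ref{thm:main} relies on no cited result.

\subsection{Outline}

Section~\ref{sec:proof} contains the complete proof of Theorem~\ref{thm:main}.
Proposition~\ref{prop:all} is deduced in Section~\ref{sec:dense}.

\section{Distances determine the switched graph --- Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Theorem~\ref{thm:main} will follow from a deterministic statement.
It corresponds to \cite[Theorem 3.1]{VV}, except that $G$ need not be connected.

\begin{theorem}\label{thm:det}
Let $G$ be a graph with minimum degree at least two.
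Assume that no subgraph of $G$ on at most $2m+1$ vertices has more edges than vertices.
Then every graph that arises from $G$ by a switching of size $\leq m$ is isomorphic to $G$.
\end{theorem}

\subsection{Smallest switching sets}

Consider cospectral graphs $G$ and $H$. Let $V$ be the vertex set of $G$, and write $e_v$ for the standard basis vector of $v\in V$.
Call $X\subseteq V$ a \emph{switching set} if the vertices of $H$ can be labeled by $V$ so that $A_H=R^TA_GR$ for an orthogonal matrix $R$ with $Re_v=e_v$ for all $v\notin X$.
Listing $X$ first, this means that $R=Q\oplus I$ and
\begin{equation}\label{eq:blocks}
A_G=\begin{pmatrix}B&U\\U^T&C\end{pmatrix},\qquad
A_H=\begin{pmatrix}Q^TBQ&Q^TU\\U^TQ&C\end{pmatrix}.
\end{equation}
A switching of size $\leq m$ gives a switching set with at most $m$ elements.
If the empty set is a switching set, then $G\cong H$.

The next lemma is the observation from \cite[Section 3.3]{VV} that was mentioned in the introduction.
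In the language of zero forcing, it says that a smallest switching set is empty or a \emph{fort} \cite{BFH}.

\begin{lemma}\label{lem:fort}
If $X$ is a switching set of minimum cardinality, then no vertex of $G$ outside $X$ has exactly one neighbor in $X$.
\end{lemma}

\begin{proof}
Suppose that $x$ is the only neighbor in $X$ of some $y\notin X$.
Column $y$ of $U$ is then $e_x$, so column $y$ of $Q^TU$ is $Q^Te_x$.
This is a unit vector with entries in $\{0,1\}$, and hence equals $e_{x'}$ for some $x'\in X$.
Thus $Re_{x'}=e_x$.
Exchanging the labels $x$ and $x'$ in $H$ exchanges the corresponding columns of $R$, after which $Re_x=e_x$.
Hence $X\setminus\{x\}$ is a switching set, a contradiction.
\end{proof}

\subsection{Switching a union of cycles}

\begin{lemma}\label{lem:cycles}
Let $\Gamma$ be a disjoint union of cycles, and let $\Gamma'$ be a graph on the same vertex set $W$.
Suppose that their adjacency matrices satisfy $A'=R^TAR$, where $R$ is orthogonal and $Re_y=e_y$ for all $y$ in a set $Y\subseteq W$.
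Then there is an isomorphism $\Gamma\to\Gamma'$ that fixes every vertex of $Y$.
\end{lemma}

\begin{proof}
The matrices $A$ and $A'$ have the same spectrum. Hence the largest eigenvalue of $A'$ is $2$, and the all-ones vector satisfies
\[
\one^TA'\one=\tr(A'^2)=\tr(A^2)=2\,\one^T\one .
\]
So $\one$ maximizes the Rayleigh quotient, which gives $A'\one=2\cdot\one$.
That is, $\Gamma'$ is also a disjoint union of cycles.

For every polynomial $f$ we have $f(A')=R^Tf(A)R$, and therefore
\begin{equation}\label{eq:walks}
f(A')_{yz}=f(A)_{yz}\qquad\text{for all }y,z\in Y.
\end{equation}
The distance from $y$ to $z$ in $\Gamma$ is the least $r\geq 0$ with $(A^r)_{yz}\neq0$, and is infinite if there is no such $r$.
By \eqref{eq:walks}, the vertices of $Y$ thus have the same mutual distances in both graphs.
Next, let $f$ equal $1$ at $2$ and vanish at the other eigenvalues.
Then $f(A)$ is the orthogonal projection onto the vectors that are constant on each cycle of $\Gamma$, so $1/f(A)_{yy}$ is the length of the cycle through $y$. The same holds for $A'$ and $\Gamma'$.
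The cycles that meet $Y$ therefore come in pairs $Z\subseteq\Gamma$ and $Z'\subseteq\Gamma'$, which have the same length $\ell$ and meet $Y$ in the same set $S$.

Draw both $Z$ and $Z'$ as the same regular $\ell$-gon inscribed in the unit circle of $\mathbb{R}^2$.
Vertices at graph distance $d$ then have inner product $\cos(2\pi d/\ell)$.
The two drawings of $S$ thus have the same Gram matrix, so an orthogonal map of the plane carries the first to the second.
Since $S\neq\emptyset$, this map sends a corner of the polygon to a corner, and it is hence a symmetry of the polygon.
This symmetry is an isomorphism $Z\to Z'$ that fixes every vertex of $S$.

Deleting the paired cycles leaves two cospectral unions of cycles that avoid $Y$.
An $\ell$-cycle has the eigenvalues $2\cos(2\pi j/\ell)$ with $0\leq j<\ell$, so the largest eigenvalue below $2$ determines the length of a longest remaining cycle.
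Match a longest cycle of one graph with a longest cycle of the other, delete both, and repeat until nothing is left.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:det} and \ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $H$ arise from $G$ by a switching of size $\leq m$, and let $X$ be a switching set of minimum cardinality.
Then $\#X\leq m$, and we may assume that $X\neq\emptyset$.
Let $Y$ be the set of vertices outside $X$ with a $G$-neighbor in $X$, and let $\Gamma$ be the graph on $X\cup Y$ formed by the edges of $G$ that meet $X$.
The vertices of $X$ have degree at least two in $\Gamma$ by assumption, and those of $Y$ do by Lemma~\ref{lem:fort}.

If $\#Y>\#X$, then $X$ and any $\#X+1$ vertices of $Y$ span a subgraph with $2\#X+1$ vertices and at least $2\#X+2$ edges, which is excluded.
So $\Gamma$ has at most $2m$ vertices, and hence no more edges than vertices.
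As all its degrees are at least two, they all equal two. Thus $\Gamma$ is a disjoint union of cycles.

In \eqref{eq:blocks}, the columns of $U$ indexed by vertices outside $Y$ vanish, and so do the corresponding columns of $Q^TU$.
The edges of $H$ that meet $X$ therefore also form a graph $\Gamma'$ on $X\cup Y$.
Removing these columns and the corresponding rows from \eqref{eq:blocks}, and replacing $C$ by zero, gives
\[
A_{\Gamma'}=(Q\oplus I)^TA_\Gamma\,(Q\oplus I).
\]
Lemma~\ref{lem:cycles} now provides an isomorphism $\Gamma\to\Gamma'$ that fixes every vertex of $Y$.
Extend it to $V$ by the identity.
The resulting permutation maps the edges of $G$ that meet $X$ onto the edges of $H$ that meet $X$.
It fixes all other edges, and these are given by the same block $C$ in both graphs.
Hence $G\cong H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The $2$-core is empty or has minimum degree at least two.
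By Theorem~\ref{thm:det}, the event $\mathcal{S}_m$ therefore requires that some $k\leq 2m+1$ vertices of $G(n,\lambda/n)$ span at least $k+1$ edges.
For a given $k$, the inequality $\binom{a}{b}\leq(ea/b)^b$ bounds the probability of this by
\[
\binom{n}{k}\binom{\binom{k}{2}}{k+1}\Bigl(\frac{\lambda}{n}\Bigr)^{k+1}
\leq\Bigl(\frac{en}{k}\Bigr)^{k}\Bigl(\frac{ek\lambda}{2n}\Bigr)^{k+1}
\leq\frac{k}{2^{k+1}}\cdot\frac{(e^2\lambda)^{2m+2}}{n}.
\]
Summing over $k$ and using that $\sum_{k\geq1}k/2^{k+1}=1$ gives \eqref{eq:main}.
\end{proof}

\begin{remark}
The deterministic result \cite[Theorem 3.1]{VV} allows conjugation by $Q\oplus D$, where $D$ is a diagonal matrix of signs, and counts only the order of $Q$.
Our proof covers this if one requires $Re_v=\pm e_v$ in the definition of a switching set and in Lemma~\ref{lem:cycles}.
Indeed, the block $DCD$ of $A_H$ is nonnegative and so equals $C$.
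The proof of Lemma~\ref{lem:fort} gives $Re_{x'}=\pm e_x$, and \eqref{eq:walks} holds up to a sign that is positive when $y=z$.
The rest of the argument is unchanged.
The dense subgraph in \cite[Theorem 3.1]{VV} is also required to be connected, which is achieved by passing to a component with more edges than vertices.
\end{remark}

\section{Larger average degrees --- Proof of Proposition~\ref{prop:all}}\label{sec:dense}

When the average degree is large, Lemma~\ref{lem:fort} alone rules out small switchings.
We use the theorem of Erd\H{o}s and R\'enyi \cite{ER} that $G(n,\lambda/n)$ is $2$-connected with probability tending to one if $\lambda-\ln(n)-\ln(\ln(n))\to\infty$.

\begin{proof}[Proof of Proposition~\ref{prop:all}]
For $\lambda\leq(\ln(n))^2$, the bound \eqref{eq:main} tends to zero.
By passing to subsequences, we may thus assume that $(\ln(n))^2<\lambda\leq n/2$.
With probability tending to one, the graph is then $2$-connected and so equals $\Core$.
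If $\mathcal{S}_m$ also occurs, then Lemma~\ref{lem:fort} gives a set $X$ with $1\leq\#X\leq m$ such that no vertex outside $X$ has exactly one neighbor in $X$.

Fix a set $X$ of size $k$ with $1\leq k\leq m$, and let $n\geq2m$.
There are at least $n/2$ vertices outside $X$.
Independently of the others, each has exactly one neighbor in $X$ with probability $kp(1-p)^{k-1}\geq2^{1-m}p$, where $p=\lambda/n\leq1/2$.
The probability that none does is therefore at most $\exp(-2^{-m}\lambda)$.
There are at most $n^m$ choices for $X$, so
\[
\mathbb{P}(\mathcal{S}_m)\leq o(1)+n^m\exp\bigl(-2^{-m}(\ln(n))^2\bigr)=o(1).\qedhere
\]
\end{proof}

\end{document}
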